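# Minimax Regret for Learning Subgroup-Level Causal Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A subgroup-level causal action selects a subgroup, fixes some of its treatments, and lets the others respond. Suppose the outcome probability is a decision tree with $K$ leaves. Anonymous (2026) showed that a nearly optimal action can then be learned from $n$ observations without the causal graph, with regret $\widetilde O((K/n)^{1/4}/\sqrt{\kappa\pi})$. Here $\kappa$ is the overlap constant, and $\pi$ bounds the probabilities of the optimal and the selected subgroup from below. We determine the minimax regret up to logarithmic factors. Write $N=n\kappa\pi$, and let $r$ be the depth of the best leaf. When all interventions are admissible, the rate is
$$\min\Big\{\sqrt{r/N}+(Kr/N^2)^{1/3},\ \sqrt{r/(\kappa N)}\Big\}.$$
This is also smaller than the order $\sqrt{K/N}$ of regression-based offline learning, and it tends to zero however fast the tree grows. For a restricted family of interventions we obtain $\min\{\sqrt{K/N},\sqrt{r/(\kappa N)}\}$. This second rate is optimal already for single-treatment interventions, even for a learner that is told the graph among the treatments. One optimistic selection rule attains both rates, with no model of the propensities.

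## 1 Introduction

Observational data are often used to decide which group of people should receive which intervention. With many dependent treatments, an intervention on a few of them changes the others in a way that the data need not identify. Anonymous (2026), which we call the source paper, showed that the *best* action is nevertheless identified under a tree model of the outcome. The action described by the best leaf keeps its subgroup inside that leaf, however the remaining treatments react.

The main statistical result of the source paper (Theorem 3.4 there, stated exactly as Theorem A.11) converts the prediction error of a fitted tree into a regret bound of order $n^{-1/4}$. The bound involves the size of the fitted tree and the probability of the selected subgroup, neither of which it controls. It also requires every treatment configuration to have propensity at least $\kappa$, so that $\kappa\le2^{-m}$ for $m$ binary treatments. No lower bound is given.

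General results on offline learning suggest replacing this guarantee by $\widetilde O(\sqrt{K/N})$, the cost of estimating the whole tree (Section 2). We take that stronger rate as the one to beat.

Our starting point is that the best action attains the pointwise maximum of the outcome probability. The shortfall from this maximum is nonnegative, so its values cannot cancel in an average. It is therefore enough to find weights that *dominate* the interventional distribution, which is much cheaper than estimating that distribution or the tree.

We make three contributions. **(1) Finite-sample guarantees (Section 3.2).** We prove the two rates in the abstract, together with a guarantee on the size of the selected subgroup. Overlap is needed only on admissible sets of coordinates. Variants handle an unknown $\pi$ and approximate trees. **(2) Lower bounds (Section 3.3).** Both rates are optimal up to logarithmic factors, including the intermediate $N^{-2/3}$ regime. **(3) Method (Section 4).** The rates are attained by choosing the action whose smallest upper confidence bound, over a family of weighted averages, is largest.

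## 2 Related work

**Subgroup selection.** The problem and the identification argument come from the source paper. Yang et al. (2026) give a related reduction to supervised learning for maximum treatment effects. Reeve et al. (2021) obtain minimax rates for a different task, that of selecting a large region on which a smooth regression function exceeds a given threshold.

**Policy learning from observational data.** With known propensities, regret is governed by the complexity of the policy class (Kitagawa & Tetenov, 2018), and pessimism weakens the overlap required (Jin et al., 2022; Gabbianelli et al., 2023). Athey & Wager (2021) allow unknown propensities under rate conditions on their estimates. Our propensities are unknown and arbitrary apart from overlap.

The closest general guarantee that needs no propensity model is that of Xie et al. (2021). It is of order $\sqrt{C\log(|\mathcal F||\Pi|)/n}$ for a regression class $\mathcal F$, a policy class $\Pi$ and a density ratio bound $C$. For discretized $K$-leaf trees and $C=1/(\kappa\pi)$, this expression is $\widetilde O(\sqrt{K/N})$. We therefore do not claim the exponent $n^{-1/2}$ as new. What is new is the optimal joint dependence on $K,r,\kappa,\pi$ and $n$.

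**Optimism and balancing.** Xiao et al. (2021) show that optimistic indices, like pessimistic ones, are minimax optimal up to logarithms for offline finite-armed bandits. Selecting the most optimistic hypothesis that survives a family of tests is familiar from Jiang et al. (2017). Our weights draw on covariate balancing (Hainmueller, 2012; Athey et al., 2018), set-wise guarantees for importance weights (Gopalan et al., 2021), and the doubling updates of Littlestone (1988). Zeng et al. (2024) find that $K$ known strata contribute a bias of order $K/(n\kappa)$ to estimates of an average treatment effect. Our partition is unknown, and our regret vanishes even when $K\gg n$.

**Lower bounds.** We use the chi-squared method for mixtures (Ingster & Suslina, 2003). The idea of hiding confounding in very fine strata is due to Robins & Ritov (1997).

## 3 Theory: The minimax regret

### 3.1 Setup and problem statement

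**Setup.** We use the causal model of the source paper. Covariates $X\in\mathbb R^p$, treatments $T\in\{0,1\}^m$ and an outcome $Y\in\{0,1\}$ follow a recursive structural model with independent noises. No treatment causes a covariate, and $Y$ causes nothing. Put $Z=(X,T)$, $d=p+m$ and $\mu(z)=P(Y=1\mid Z=z)$. Let $p_j(t_j\mid x,t_{\mathrm{pa}(j)})$ be the law of $T_j$ given $X$ and its parents among the treatments. We abbreviate $P(X\in S)$ to $P(S)$. Constants in $O(\cdot)$ and $\lesssim$ are absolute.

**Problem statement.** Let $\mathcal A\subseteq2^{[m]}$ be the family of admissible coordinate sets. An action is a triple $a=(S,A,t_A)$ with $P(S)>0$ and $A\in\mathcal A$. It is *full* if $A=[m]$. Its cell, value and regret are
$$C_a=\{(x,t'):x\in S,\ t'_A=t_A\},\qquad V(a)=P(Y=1\mid X\in S,do(T_A=t_A)),$$
$$\operatorname{Reg}(a)=\sup_{a'}V(a')-V(a).$$
The supremum allows all measurable subgroups. Our method outputs an *$r$-rule*, that is, a conjunction of at most $r$ threshold conditions on the covariates.

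**Assumption 3.1** (overlap on the intervened coordinates). For some $\kappa\in(0,1]$, every $A\in\mathcal A$, every $t$ and almost every $x$,
$$\prod_{j\in A}p_j(t_j\mid x,t_{\mathrm{pa}(j)})\ge\kappa .$$

For $\mathcal A=2^{[m]}$ this is the quantitative overlap of the source paper, and for other families it is implied by it. If every $p_j\ge\kappa_1$ and at most $q$ treatments may be set, it holds with $\kappa=\kappa_1^q$ for every $m$.

**Assumption 3.2** (tree model). There is an axis-aligned tree $f:\mathbb R^d\to[0,1]$ with at most $K$ leaves such that $|\mu-f|\le\gamma$ almost surely. The maximum $\theta$ of $f$ is attained on a leaf of depth at most $r$, where $r\ge1$. This leaf is $\{x\in S^\circ,\ t_{A^\circ}=t^\circ\}$ with $A^\circ\in\mathcal A$ and $P(S^\circ)\ge\pi>0$.

The hypotheses of the source paper's Theorem A.11 imply both assumptions, with $\gamma=0$, some $r\le K$, and $\pi=P(S^\circ)$.

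With $N=n\kappa\pi$, define
$$\Psi_{\rm full}(K,v)=\min\left\{\sqrt{\frac vN}+\Big(\frac{Kv}{N^2}\Big)^{1/3},\ \sqrt{\frac v{\kappa N}}\right\},\qquad
\Psi_{\rm part}(K,v)=\min\left\{\sqrt{\frac{v+K}N},\ \sqrt{\frac v{\kappa N}}\right\}.$$

### 3.2 Finite-sample guarantees

The learner receives $3n$ independent observations. For $0<\delta<1$, put
$$v=r\log\frac{2dr}{\pi}+\log\frac{\log(4/\kappa)}\delta,\qquad \Lambda=\log(96dn),\qquad \bar K=K\Lambda\log_2\frac2\kappa .$$
The method of Section 4 takes $r,\pi,\delta$ as inputs and does not use $K$, $\kappa$, $\gamma$ or the graph. Its *partial version* applies to every $\mathcal A$. Its *full version* applies when $[m]\in\mathcal A$, which includes the default setting of the source paper. Below, $c_0$ is a sufficiently large absolute constant.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold with $\gamma=0$, and let $N\ge c_0v$. With probability at least $1-\delta$, the selected action $\hat a$ has a subgroup with $P(\hat S)\ge\pi/16$, and:*

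*(i) for the full version, $\operatorname{Reg}(\hat a)\lesssim\Psi_{\rm full}(\bar K,v)$;*

*(ii) for the partial version, $\operatorname{Reg}(\hat a)\lesssim\Psi_{\rm part}(K\Lambda,v)$, and $\hat a$ sets at most $r$ treatments.*

When $N<c_0v$ the regret bounds hold trivially. Ignoring logarithms, part (i) has three regimes.

| Size of the tree | Regret |
|---|---|
| $K\le\sqrt{rN}$ | $\sqrt{r/N}$ |
| $\sqrt{rN}\le K\le\sqrt{rN/\kappa^3}$ | $(Kr/N^2)^{1/3}$ |
| $K\ge\sqrt{rN/\kappa^3}$ | $\sqrt{r/(\kappa N)}$ |

For example, fix $r$ and $\pi$. If $\kappa$ is constant and $K\ge n$, both earlier bounds are vacuous, while ours is of order $n^{-1/2}$. If $\kappa=n^{-1/2}$ and $K=n^{1/4}$, the source paper's bound is vacuous, $\sqrt{K/N}$ is of order $n^{-1/8}$, and part (i) gives $\widetilde O(n^{-1/4})$.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, each of the following bounds holds, together with $P(\hat S)\ge\pi/16$, with probability at least $1-\delta$.*

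*(i) (Approximate trees.) If $N\ge c_0v$, the full and the partial version satisfy, respectively,*
$$\operatorname{Reg}(\hat a)\lesssim\gamma+\sqrt{v/N}+\bar K/N,\qquad \operatorname{Reg}(\hat a)\le4\gamma+O\Big(\sqrt{(v+K\Lambda)/N}\Big).$$

*(ii) (Unknown subgroup size.) Let $\gamma=0$, $v'=r\Lambda+\log(\log(4/\kappa)/\delta)$ and $N\ge c_0v'$. The adaptive variant, whose only inputs are $r$ and $\delta$, satisfies the bounds in (i) with $v'$ in place of $v$.*

In (i) the approximation error is multiplied only by a constant, whereas the source paper's analysis multiplies it by $(\kappa\pi)^{-1/2}$. In (ii) one may take $\pi=P(S^\circ)$.

### 3.3 Lower bounds

The source paper's rate presumes that the selected subgroup is not small. We impose the same requirement. Say that a learner *fails at level $\epsilon$* if $P(\hat S)<\pi/16$ or $\operatorname{Reg}(\hat a)\ge\epsilon$. Learners may be randomized and may output any measurable subgroup.

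**Theorem 3.5.** *There is an absolute $c>0$ with the following property. Let $p\ge r\ge4$, $K\ge4r$, $\pi\le1/2$ and $v_0=r\log(2p/r)$. For every learner using $n$ observations, there is a model satisfying Assumptions 3.1 and 3.2 with $\gamma=0$ in which it fails, with probability at least $1/16$, at level*

*(i) $c\min\{1,\Psi_{\rm full}(K,v_0)\}$, if $\mathcal A=2^{[m]}$, $1\le m\le r/2$ and $\kappa\le2^{-m-1}$;*

*(ii) $c\min\{1,\Psi_{\rm part}(K\log m,v_0)\}$, if $\mathcal A=\{A:|A|\le1\}$, $m\ge K^3$ and $\kappa\le1/4$.*

*Part (ii) remains true if the learner is told the law of $(X,T)$. It also remains true if the learner is instead told the causal graph among the treatments.*

Replacing $n$ by $3n$ changes only constants. Theorems 3.3 and 3.5 therefore match up to logarithmic factors on these ranges. For fixed $\delta$ and $p\ge\max\{m,(r/\pi)^2,\log(4/\kappa)\}$ we have $v\asymp v_0$, and the two outer rates in the table are then sharp up to constants.

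## 4 Method: Optimistic selection among tested cells

Split the observations into batches $I_0,I_1,I_2$ of size $n$. Let $\mathcal B_k$ be the family of unions of leaves of axis-aligned trees with at most $k$ leaves. All choices and ties below are resolved by a fixed rule.

**The menu of actions.** For each covariate, take as thresholds its order statistics in $I_0$ whose ranks are $1$, $n$, or a multiple of $\lceil n\pi/(8r)\rceil$. Form all $r$-rules from conditions $x_j\le c$ and $x_j\ge c$ with these thresholds. Keep those that contain at least $n\pi/4$ points of $I_0$.

The partial version pairs each rule with every $(A,t_A)$ such that $A\in\mathcal A$ and $|A|\le r$. The full version pairs it with every $t\in\{0,1\}^m$ that has at most $r$ ones. Call the resulting menu $\mathcal M$, and put $\ell_0=\log(48|\mathcal M|/\delta)$. For $a\in\mathcal M$ with subgroup $S$, write
$$F=F_a=\{i\in I_1:Z_i\in C_a\},\qquad H=H_a=\{i\in I_2:X_i\in S\}.$$

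**Set tests.** A *test* for $a$ is a pair $(w,\ell)$, where $w$ is a vector of nonnegative weights on the observations of $I_1\cup I_2$ that lie in $C_a$. For each $k\ge1$ and $B\in\mathcal B_k$ we include the test
$$w_i=\mathbf 1\{i\in F,\ Z_i\in B\},\qquad \ell=\ell_0+(k-1)\Lambda .$$

**Balancing tests.** A full action with subgroup $S$ and treatment vector $t$ has two more tests for each integer $0\le M\le\log_2n$. Put $\tau=(M+1)2^M\Lambda$. For an integer-valued function $g\le M$ of the covariates, let
$$\Phi(g)=\sum_{i\in H}g(X_i)-\sum_{i\in F}2^{g(X_i)} .$$
Start from $g=0$ and allow two kinds of move:

- $g\leftarrow g-1$, at price $1$;
- $g\leftarrow\min\{g+\mathbf 1_B,M\}$, at price $k$, for a set of covariate values $B\in\mathcal B_k$.

Make a move as long as one increases $\Phi$ by more than $\tau$ times its price. The process stops because $\Phi\le M|H|$. For the final $g$, let $R=\{x:g(x)=M\}$. The two tests have $\ell=\ell_0+2\log(M+1)$ and weights
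$$w_i=2^{g(X_i)}\mathbf 1\{i\in F\},\qquad w'_i=\mathbf 1\{i\in H,\ X_i\in R,\ T_i=t\}.\tag{1}$$
The first test covers the part of $S$ on which the weights stay below their cap. The second examines the rest using fresh treatment assignments.

**Selecting the action.** Define
$$U(a)=\min_{(w,\ell):\,w\ne0}\frac{\langle w,Y\rangle+\|w\|_2\sqrt{\ell/2}}{\langle w,1\rangle},$$
with $\min\emptyset=\infty$, and return a maximizer $\hat a$ of $U$ over $\mathcal M$.

**Adaptive variant.** Use all order statistics of $I_0$ as thresholds and keep all rules. With $\bar Y_a$ the success proportion on $F_a$, put
$$\underline\theta=\max_{a:F_a\ne\emptyset}\Big\{\bar Y_a-\sqrt{\ell_0/(2|F_a|)}\Big\}.$$
Among the actions with $U(a)\ge\underline\theta$, return one whose subgroup contains the most points of $I_0$. This selection is in the spirit of Lepski (1990). In either variant, if there is no candidate, return any action.

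## 5 Conclusion

Finding the best subgroup-level action can be much easier than estimating the outcome tree. The size of the tree affects the regret by at most a factor of order $\kappa^{-1/2}$, and the theorems above determine how it does so, up to logarithms.

The results are statistical. The method uses exhaustive search, and we make no claim about its running time or empirical performance. The lower bounds cover unrestricted and single-treatment interventions on the stated parameter ranges, so particular other families may permit smaller regret.

## A Proofs of the upper bounds

Throughout, $h=\theta-f\in[0,1]$ is the shortfall, and $Q_a$ is the law of $Z$ given $X\in S$ under the intervention of $a$. We write $Q_ah=\int h\,dQ_a$ and $\langle w,h\rangle=\sum_iw_ih(Z_i)$. The number of observations of batch $I_j$ in a set $E$ is $n_j(E)$.

### A.1 Population results and concentration tools

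**Lemma A.1.** *For every action $a$ and measurable $B$,*
$$Q_a(B)\le\frac{P(Z\in B\cap C_a)}{\kappa P(S)},\qquad \operatorname{Reg}(a)\le Q_ah+2\gamma .$$

*Proof.* The intervention preserves the law of $X$ and deletes the factors $j\in A$ from $P(t\mid x)=\prod_jp_j$. Hence $Q_a$ has density $\mathbf 1_{C_a}/(P(S)\prod_{j\in A}p_j)$ with respect to the law of $Z$. This gives the first claim.

The mechanism of $Y$ is unchanged and its noise is independent of $Z$, so $V(a)=Q_a\mu$. By absolute continuity, $|V(a)-Q_af|\le\gamma$ for every action. Thus all values are at most $\theta+\gamma$, while $V(a)\ge\theta-Q_ah-\gamma$. □

We use Hoeffding's inequality and two other standard facts.

**(C)** If $\Sigma$ is a sum of independent $[0,1]$-valued variables, each of the inequalities $E\Sigma\le2\Sigma+2u$ and $\Sigma\le2E\Sigma+2u$ fails with probability at most $e^{-u}$. This is Chernoff's bound.

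**(VC)** Suppose a class of sets cuts out at most $\mathcal G$ subsets of any $2n$ points. Each of the statements "$nP(E)\le2n_j(E)+4u$ for all $E$ in the class" and "$n_j(E)\le2nP(E)+4u$ for all $E$ in the class" fails with probability at most $4\mathcal Ge^{-u}$. This follows from the relative deviation bounds $P-P_n\le2\sqrt{Pu/n}$ and $P_n-P\le2\sqrt{P_nu/n}$, which have these failure probabilities (Boucheron et al., 2005, Theorem 5.1).

We also need a count. Allowing empty leaves, a set in $\mathcal B_k$ comes from a tree with exactly $k$ leaves. There are at most $4^{k-1}$ shapes, $d(2n+1)$ ways to split $2n$ points at each internal node, and $2^k$ choices of leaves. So $\mathcal B_k$ cuts out at most
$$2(24dn)^{k-1}\tag{2}$$
subsets of any $2n$ points.

### A.2 The menu contains an optimal cell

**Lemma A.2.** *Suppose $N\ge c_0v$, or $N\ge c_0v'$ for the adaptive variant. With probability at least $1-\delta/4$:*

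*(a) every $r$-rule $S$ with $n_0(S)\ge n\pi/4$ has $P(S)\ge\pi/16$;*

*(b) the menu contains an action $a^\circ$ whose cell lies in the best leaf and whose subgroup contains at least $n\pi/4$ points of $I_0$.*

*Moreover, $\ell_0\lesssim v$, or $\ell_0\lesssim v'$ for the adaptive variant.*

*Proof.* The $r$-rules cut out at most $e^{r\Lambda}$ subsets of $2n$ points. Apply (VC) with $u=r\Lambda+\log(32/\delta)$. For large $c_0$ we have $u\le n\pi/32$. This is immediate in the adaptive case. Otherwise it follows from $r\Lambda=r\log(96dr/\pi)+r\log(n\pi/r)$ and $n\pi\ge c_0v\ge c_0r$. We obtain (a), and also $n_0(S^\circ)\ge7n\pi/16$.

Each condition of $S^\circ$ is satisfied by a nonempty initial or final segment of the order statistics of one covariate. Tighten it to the innermost grid rank in that segment. This removes fewer than $n\pi/(8r)$ points. The tightened rule is a subset of $S^\circ$ and contains at least $5n\pi/16$ points. Pair it with $(A^\circ,t^\circ)$, extended by zeros in the full version. This proves (b).

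Finally, $|\mathcal M|\le\{1+2p(8r/\pi+2)\}^r(2m+1)^r$. In the adaptive case, $|\mathcal M|\le(1+2pn)^r(2m+1)^r$. □

### A.3 From a large index to a small shortfall

From now on we condition on $I_0$, so that the menu is fixed. For the adaptive variant, read $v'$ for $v$.

**Proposition A.3.** *Fix $\lambda\in[1,1/\kappa]$ and suppose $N\ge c_0v$. With probability at least $1-3\delta/4$, every test of every action satisfies*
$$|\langle w,Y-\mu\rangle|\le\|w\|_2\sqrt{\ell/2},\tag{3}$$
*and every $a\in\mathcal M$ with $P(S)\ge\pi/16$ satisfies $|F_a|\ge N/64$ and, with $\xi=(\theta+\gamma-U(a))_+$,*

*(i) $Q_ah\le\xi+O\big(\sqrt{(v+K\Lambda)/N}\big)$;*

*(ii) $Q_ah\lesssim\xi/\kappa+\sqrt{v/(\kappa N)}$;*

*(iii) $Q_ah\lesssim\lambda\xi+\sqrt{\lambda v/N}+\bar K/(\lambda N)$, if $a$ is full.*

*Proof.* We treat one action and bound its failure probability by $36e^{-\ell_0}=3\delta/(4|\mathcal M|)$.

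1) We first bound the weighted shortfalls. The weights do not depend on the labels. Given all inputs, Hoeffding's inequality shows that (3) fails for one test with probability at most $2e^{-\ell}$. By (2), the sum of $e^{-\ell}$ over the distinct tests of $a$ is at most
$$e^{-\ell_0}\Big(2\sum_{k\ge1}4^{1-k}+2\sum_{M\ge0}(M+1)^{-2}\Big)<6e^{-\ell_0}.$$
By the definitions of $U$ and $\xi$, we have $(\theta+\gamma-\xi)\langle w,1\rangle\le\langle w,Y\rangle+\|w\|_2\sqrt{\ell/2}$. Combining this with (3) and $h\le\theta+\gamma-\mu$ gives, for every test,
$$\langle w,h\rangle\le\xi\langle w,1\rangle+\|w\|_2\sqrt{2\ell}.\tag{4}$$

2) We next collect bounds on the inputs. Suppose $P(S)\ge\pi/16$ and put $s=nP(S)$. For large $c_0$, we have $\kappa s\ge N/16\ge4\ell_0$. There are at most $K$ distinct sets $\{h>y\}$ with $y\ge0$, and all lie in $\mathcal B_K$. By (C), outside an event of probability $5e^{-\ell_0}$,
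$$|F|\le3s,\quad |H|\le3s,\quad nP(C_a)\le2|F|+2\ell_0,\quad nE[h\mathbf 1_{C_a}]\le2\sum_{i\in F}h(Z_i)+2\ell_0,\tag{5}$$
and each of these sets $B$ satisfies
$$nP(B\cap C_a)\le2n_1(B\cap C_a)+2(\ell_0+\log K).\tag{6}$$
Lemma A.1 gives $nP(C_a)\ge\kappa s$, so $|F|\ge N/64$.

3) We prove (i). Let $\ell=\ell_0+(K-1)\Lambda$, $0<y\le1$ and $B=\{h>\xi+y\}$. Applying (4) to the set test of $B$ gives $n_1(B\cap C_a)\le2\ell/y^2$. By (6), $nP(B\cap C_a)\le6\ell/y^2$, and Lemma A.1 gives $Q_a(B)\le96\ell/(Ny^2)$. Therefore
$$Q_ah\le\xi+\int_0^1\min\Big\{1,\frac{96\ell}{Ny^2}\Big\}dy\le\xi+2\sqrt{96\ell/N}.$$

4) We prove (ii). The set test with $k=1$ gives $\sum_{i\in F}h(Z_i)\le3s\xi+\sqrt{6s\ell_0}$. Since $h\ge0$, Lemma A.1 and (5) yield
$$Q_ah\le\frac{nE[h\mathbf 1_{C_a}]}{\kappa s}\lesssim\frac\xi\kappa+\frac1\kappa\sqrt{\frac vs}\lesssim\frac\xi\kappa+\sqrt{\frac v{\kappa N}}.$$

5) For (iii), let $a$ be full with treatment vector $t$, and write $h_t(x)=h(x,t)$. Set
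$$M=\lfloor\log_2(1/(\lambda\kappa))\rfloor,\qquad \eta=2^{-M}\in[\lambda\kappa,2\lambda\kappa).$$
Since $N\ge1$, we have $M\le\log_2n$. Consider the tests (1) for this $M$. They have $\ell\lesssim v$, and
$$K\tau/s\le16\bar K/(\lambda N).\tag{7}$$
If $\tau>s$, then (iii) follows from (7) and $h\le1$. So assume $\tau\le s$.

At termination, the move $g\leftarrow g-1$ gains $\frac12\langle w,1\rangle-|H|\le\tau$. Hence
$$\langle w,1\rangle\le8s,\qquad \|w\|_2^2\le8s/\eta.\tag{8}$$
Likewise, raising $g$ on any $B\in\mathcal B_K$ gains at most $K\tau$, so
$$\#\{i\in H:X_i\in B\setminus R\}\le\sum_{i\in F}w_i\mathbf 1_B(X_i)+K\tau .$$
Take $B=\{h_t>y\}$ and integrate over $y\in(0,1)$. Using (4) and (8),
$$\sum_{i\in H,\,X_i\notin R}h_t(X_i)\le\langle w,h\rangle+K\tau\lesssim s\xi+\sqrt{sv/\eta}+K\tau.\tag{9}$$

6) We show that the second test has few nonzero weights. The potential starts at $-|F|$ and never exceeds $M|H|$. The total price $J$ of all moves therefore satisfies $J\tau\le3s(M+1)$, that is, $J\Lambda\le3\eta s$.

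For each integer $j\ge0$, consider the class of all sets $(S\cap\{g=M\})\times\{t\}$ obtainable by any sequence of moves of total price $j$. This class does not depend on $I_1$ or $I_2$. By (2), a move of price $k$ acts on $2n$ points in at most $(24dn)^k$ ways. There are at most $2^j$ sequences of prices. So the class cuts out at most $(48dn)^j=2^{-j}e^{j\Lambda}$ subsets.

Apply (VC) with $u=j\Lambda+\ell_0$, once on $I_1$ and once on $I_2$. Summed over $j$, the failure probability is at most $16e^{-\ell_0}$. For $E=(S\cap R)\times\{t\}$, (8) gives $n_1(E)\le\eta\langle w,1\rangle\le8\eta s$. Since $\ell_0\le\kappa s\le\eta s$,
$$\|w'\|_2^2=\langle w',1\rangle=n_2(E)\le4n_1(E)+12(J\Lambda+\ell_0)\lesssim\eta s.\tag{10}$$

7) It remains to bound the shortfall on $R$. This set is determined by $I_1$ and the *covariates* of $I_2$. Given these, the events $T_i=t$ for $i\in I_2$ are independent and have probability at least $\kappa$. By (C), outside an event of probability $e^{-\ell_0}$,
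$$\kappa\sum_{i\in H,\,X_i\in R}h_t(X_i)\le2\langle w',h\rangle+2\ell_0\lesssim\eta s\xi+\sqrt{\eta sv}.\tag{11}$$
The last step uses (4), (10) and $\ell_0\lesssim\min\{v,\eta s\}$.

Because $a$ is full, $\sum_{i\in H}h_t(X_i)$ has mean $sQ_ah$. A last application of (C) gives $sQ_ah\le2\sum_{i\in H}h_t(X_i)+2\ell_0$ outside an event of probability $e^{-\ell_0}$. With (9) and (11),
$$Q_ah\lesssim\frac\eta\kappa\,\xi+\sqrt{\frac v{\eta s}}+\frac1\kappa\sqrt{\frac{\eta v}s}+\frac{K\tau}s .$$
Now (iii) follows from $\lambda\kappa\le\eta<2\lambda\kappa$, $\kappa s\ge N/16$ and (7). The total failure probability is at most $(12+5+16+2)e^{-\ell_0}$. □

### A.4 Proofs of Theorems 3.3 and 3.4

We work on the events of Lemma A.2 and Proposition A.3. On the cell of $a^\circ$ we have $\mu\ge\theta-\gamma$, so (3) gives $U(a^\circ)\ge\theta-\gamma$. A maximizer $\hat a$ of $U$ therefore has $\xi\le2\gamma$. In the nonadaptive versions, $P(\hat S)\ge\pi/16$ by Lemma A.2(a).

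*Proof of Theorem 3.3.* Here $\xi=0$, and $\operatorname{Reg}(\hat a)\le Q_{\hat a}h$ by Lemma A.1. Part (ii) follows from Proposition A.3(i) and (ii).

For part (i), put $\lambda_*=\max\{1,(\bar K^2/(vN))^{1/3}\}$. If $\lambda_*\le1/\kappa$, use Proposition A.3(iii) with $\lambda=\lambda_*$, for which $\bar K/(\lambda N)\le\sqrt{\lambda v/N}$. Otherwise use Proposition A.3(ii). In both cases,
$$\operatorname{Reg}(\hat a)\lesssim\sqrt{\min\{\lambda_*,1/\kappa\}\,v/N}\le\Psi_{\rm full}(\bar K,v).\qquad\square$$

*Proof of Theorem 3.4.* For (i), insert $\xi\le2\gamma$ into Proposition A.3(iii) with $\lambda=1$, or into Proposition A.3(i). Then apply Lemma A.1.

For (ii), inequality (3) and $|F_{a^\circ}|\ge N/64$ give
$$\theta-\sqrt{128\ell_0/N}\le\underline\theta\le\theta\le U(a^\circ).$$
So $a^\circ$ is a candidate. It follows that $n_0(\hat S)\ge n\pi/4$, and hence $P(\hat S)\ge\pi/16$. Also $U(\hat a)\ge\underline\theta$, so $\xi\lesssim\sqrt{v'/N}$. The same two parts of Proposition A.3 finish the proof. □

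## B Proofs of the lower bounds

### B.1 A hidden rule

All constructions share one covariate law. Let $b=\lfloor r/4\rfloor$ and $D=\lfloor(p-1)/b\rfloor$. Then $D\ge p/r$ and $b\log(2D)\ge v_0/8$.

One covariate $W$ is uniform on $[0,1]$. Divide $\Omega=\{W\le2\pi\}$ into $b$ equal intervals $\Omega_1,\dots,\Omega_b$. For $l\in[b]$, the covariates $X_{l,1},\dots,X_{l,D}$ are independent uniform signs when $W\in\Omega_l$, and are zero otherwise. Any remaining covariates are zero.

Draw $\zeta=(j_l,\varepsilon_l)_{l\le b}$ uniformly from $([D]\times\{\pm1\})^b$, and set
$$S^\circ=\{W\le2\pi,\ \varepsilon_lX_{l,j_l}\ge0\text{ for all }l\}.$$
This rule has $b+1$ conditions and probability $\pi$.

We may assume that $P(\hat S)\ge\pi/16$ always. Indeed, replacing a smaller output by $\Omega$ cannot create a new failure. Put $\Gamma=P(X\notin S^\circ\mid X\in\hat S)$, where $X$ is a fresh draw.

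**Lemma B.1.** *Let $\mathbb P_\zeta$ be the law of the data given $\zeta$. Suppose some law $\mathbb P_0$ satisfies $\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_0)\le2^{-17}v_0$ for all $\zeta$. Then $\mathbb E\Gamma\ge1/4$, and $\Gamma\ge1/8$ with probability at least $1/7$.*

*Proof.* Let $\phi=\pi\mathbf 1_{\hat S}/(16P(\hat S))\in[0,1]$ and $\beta_{l,j}=E[\phi(X)X_{l,j}\mid\Omega_l]$. Bessel's inequality gives $\sum_j\beta_{l,j}^2\le1$. On $\Omega_l$ we have $\mathbf 1_{S^\circ}=(1+\varepsilon_lX_{l,j_l})/2$, so
$$1-\Gamma\le\frac12+\frac{16}b\sum_l\varepsilon_l\beta_{l,j_l}.$$
Put $y=2^{-7}\log(2D)$. Apply the Donsker–Varadhan inequality against the law under which the data follow $\mathbb P_0$ independently of $\zeta$. Since $\cosh(y\beta)-1\le\beta^2y^2e^y/2$ for $|\beta|\le1$,
$$y\,\mathbb E\sum_l\varepsilon_l\beta_{l,j_l}\le2^{-14}b\log(2D)+\log\mathbb E_0\prod_l\frac1D\sum_j\cosh(y\beta_{l,j})\le2^{-7}by+\frac{by^2e^y}{2D}.$$
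We have $ye^y/(2D)\le2^{-7}$, because $\log x\le\sqrt x$. Thus $\mathbb E(1-\Gamma)\le\frac12+16\cdot2^{-6}=\frac34$. The last claim follows from $\Gamma\le1$. □

### B.2 Proof of Theorem 3.5(i)

Call a unit *treated* if $T=(1,\dots,1)$. Given $x$, this has a probability in $[\kappa,1/2]$, specified below. The other configurations share the remaining probability equally. As $\kappa\le2^{-m-1}$, Assumption 3.1 holds.

We set $\mu=0$ for untreated units and outside $\Omega$, and $\mu=1/2$ for treated units in $S^\circ$. For treated units in $\Omega\setminus S^\circ$, the value of $\mu$ will be at most $1/2$. The best leaf then has depth $1+m+b\le r$, and the optimal value is $1/2$. On any subgroup, no intervention does better than treating everyone.

1) We first obtain the term $\sqrt{v_0/N}$. Let the treatment probability be $\kappa$ everywhere. Let $\mu=1/2-\Delta$ for treated units in $\Omega\setminus S^\circ$, where $\Delta=2^{-10}\min\{1,\sqrt{v_0/N}\}$. This needs at most $r+1$ leaves.

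The divergence from the model with $\Delta=0$ is at most $4N\Delta^2$. Since $\operatorname{Reg}(\hat a)\ge\Delta\Gamma$, Lemma B.1 shows that the learner fails at level $\Delta/8$ with probability at least $1/7$.

Let $\lambda_0$ be the median of $1$, $(K^2/(v_0N))^{1/3}$ and $1/\kappa$. Then $\Psi_{\rm full}(K,v_0)\le2\sqrt{\lambda_0v_0/N}$. So the theorem is already proved if $N\le v_0$ or $\lambda_0\le2^{14}$. In the remaining case, $K\ge2^{21}$.

2) We now hide many small intervals. Put
$$\lambda=\lambda_0/2,\qquad \eta=\lambda\kappa\in[\kappa,1/2],\qquad \rho=2^{-13}\min\{1,\sqrt{\lambda v_0/N}\}.$$
Since $\lambda^3\le K^2/(v_0N)$, we also have $\rho\le2^{-13}K/(\lambda N)$. Divide $\Omega$ into $G=b\lfloor K/(8\rho b)\rfloor$ equal *slots* of length $\omega=2\pi/G$. Then
$$K/16\le\rho G\le K/8,\qquad G\ge512\,n\pi\eta,\qquad n\omega\eta\le1/256.\tag{12}$$

Mark each slot $\sigma$ independently with probability $\rho$, and let $\psi_\sigma$ be the indicator of the mark. The treatment probability is $\kappa$ on marked slots and $\eta$ elsewhere. For treated units in $\Omega\setminus S^\circ$, set $\mu=0$ on marked slots and $\mu=1/2$ on the others.

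The branch that violates the $l$-th hidden condition lies in $\Omega_l$ almost surely. Each marked slot therefore adds at most two leaves, for a total of at most $r+1+2\sum_\sigma\psi_\sigma$. This is at most $K$ unless $\sum_\sigma\psi_\sigma>K/4$. By Chebyshev's inequality, that event has probability at most $8/K$.

3) We bound the divergence. Let $\mathbb P_\zeta$ be the mixture over the marks. Under $\mathbb P_0$, let the inputs have this same mixture law, which does not depend on $\zeta$. Let the labels be independent fair coins for treated units in $\Omega$, and zero otherwise.

If slot $\sigma$ contains $n^+_\sigma$ treated and $n^-_\sigma$ untreated observations, put
$$L_\sigma=(\kappa/\eta)^{n_\sigma^+}\big((1-\kappa)/(1-\eta)\big)^{n^-_\sigma}.$$
Given the inputs, the marks are independent with probabilities $\rho_\sigma=\rho L_\sigma/(1-\rho+\rho L_\sigma)$. The labels of different slots are then independent. Those of slot $\sigma$ have chi-squared divergence at most $\rho_\sigma^2(2^{n_\sigma^+}-1)$ from their law under $\mathbb P_0$.

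Let $\mathbb E'$ denote expectation given $\psi_\sigma=0$. The mixture law of the inputs has density $1-\rho+\rho L_\sigma\ge1/2$ with respect to this conditional law. With $\chi=(\eta-\kappa)^2/(\eta(1-\eta))\le2\eta$,
$$\begin{aligned}
\mathbb E\big[\rho_\sigma^2(2^{n_\sigma^+}-1)\big]&\le2\rho^2\,\mathbb E'\big[L_\sigma^2(2^{n^+_\sigma}-1)\big]\\
&=2\rho^2\big\{(1+\omega\chi+\omega\kappa^2/\eta)^n-(1+\omega\chi)^n\big\}\\
&\le2\rho^2\,\frac{n\omega\kappa^2}\eta\,e^{3n\omega\eta}\le4\rho^2\,\frac{n\omega\kappa^2}\eta .
\end{aligned}$$
Summing over slots gives $\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_0)\le8\rho^2N/\lambda\le2^{-23}v_0$. Hence $\mathbb E\Gamma\ge1/4$ by Lemma B.1.

4) Finally, the learner cannot avoid the marked slots. Let
$$c_\sigma=P(W\in\sigma,\ X\notin S^\circ\mid X\in\hat S)\le32/G,\qquad c_{\rm out}=P(X\notin\Omega\mid X\in\hat S).$$
Then $\operatorname{Reg}(\hat a)\ge\frac12(c_{\rm out}+\sum_\sigma\psi_\sigma c_\sigma)$.

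Put $\Gamma'=c_{\rm out}+\sum_{\sigma:\,n_\sigma^+=0}c_\sigma$. The expected number of treated observations in $\Omega$ is at most $2\pi n\eta$. So (12) gives $\mathbb E\Gamma'\ge1/8$, and therefore $\Gamma'\ge1/16$ with probability at least $1/15$.

Condition on $\zeta$, the data and the learner's randomness. The marks of the slots with $n_\sigma^+=0$ are independent. Each has probability at least $\rho$, because $L_\sigma\ge1$ and the labels in such a slot are zero whatever its mark. Thus $2\operatorname{Reg}(\hat a)$ stochastically dominates a variable with mean $\rho\Gamma'$ and variance at most $32\rho\Gamma'/G$.

When $\Gamma'\ge1/16$, Chebyshev's inequality and (12) give $\operatorname{Reg}(\hat a)\ge\rho/64$ with conditional probability at least $1-2^{15}/K$. The model has at most $K$ leaves and the learner fails at level $\rho/64$ with joint probability at least
$$\tfrac1{15}(1-2^{15}/K)-8/K>\tfrac1{16}.$$
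Some model in the class therefore has failure probability at least $1/16$. Since $\rho\gtrsim\min\{1,\Psi_{\rm full}(K,v_0)\}$, the proof is complete. □

### B.3 Proof of Theorem 3.5(ii)

1) We first define the observational laws. Divide $\Omega$ into $k=b\lfloor K/(4b)\rfloor\in[K/8,K/4]$ equal *bins*. Use treatments $T_0$ and $T_{u,i}$ for $u\in[k]$ and $i\in[D']$, where $D'=\lfloor(m-1)/k\rfloor\ge m/K$. Fix $\alpha\in[\kappa,3\kappa/2]$.

Given $X$, the treatment $T_0$ is a fair coin. In bin $u$, the treatments $T_{u,i}$ are independent given $T_0$. Each equals one with probability $\alpha$ if $T_0=1$, and with probability $1/2$ if $T_0=0$. In all other cases the treatments are independent fair coins.

Draw independent uniform indices $i_1,\dots,i_k\in[D']$. Set $\mu=0$ outside $\Omega$ and whenever $T_0=0$. In bin $u$ with $T_0=1$, set
$$\mu=\tfrac12-\Delta\,\mathbf 1\{X\notin S^\circ,\ T_{u,i_u}=1\}.$$
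Almost surely, $\mu$ agrees with a tree that has at most $2k+3\le K$ leaves and a best leaf of depth $b+2\le r$.

2) We bound the divergence. Let $\mathbb P_\zeta$ be the mixture over $(i_u)$, and let $\mathbb P_0$ correspond to $\Delta=0$. Let $\nu_u\sim\mathrm{Bin}(n,\pi/k)$ count the observations in bin $u$ outside $S^\circ$. Given the covariates, the bins are independent. The likelihood ratio of bin $u$ has second moment
$$\Big(1-\frac1{D'}\Big)(1+2\Delta^2\alpha^2)^{\nu_u}+\frac{(1+2\Delta^2\alpha)^{\nu_u}}{D'}\le(1+2\Delta^2\alpha^2)^{\nu_u}\Big(1+\frac{(1+2\Delta^2\alpha)^{\nu_u}-1}{D'}\Big).$$
Take logarithms and expectations, and sum over $u$. Using $k\ge K/8$ and $k/D'\le K^2/m\le m^{-1/3}$,
$$\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_0)\le5\Delta^2\kappa N+m^{-1/3}\big(e^{24\Delta^2N/K}-1\big).$$
If $\Delta^2\le c_1\min\{v_0/(\kappa N),K\log m/N\}$ and $c_1\le1/144$, the right side is at most
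$$5c_1v_0+24c_1m^{-1/6}\log m\le60c_1v_0 .$$
Convexity also gives $\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_0)\le3\Delta^2N$. Hence, for a small absolute $c_1$, Lemma B.1 applies with
$$\Delta^2=c_1\min\Big\{1,\ \frac1N\max\big\{v_0,\min\{K\log m,\ v_0/\kappa\}\big\}\Big\}.$$
This choice has $\Delta\gtrsim\min\{1,\Psi_{\rm part}(K\log m,v_0)\}$. It remains to give causal models in which the regret is of order at least $\Delta\Gamma$.

3) Suppose the learner is told the law of $(X,T)$. Take $\alpha=\kappa$. Factor the law in step 1 in the following causal order: the treatments $T_{u,i_u}$ first, then $T_0$, then the rest. The law of $(X,T)$ is the same for all hidden indices. In bin $u$,
$$P(T_{u,i_u}=1)=\tfrac14+\tfrac\kappa2,\qquad P(T_0=1\mid T_{u,i_u}=1)=\frac\kappa{\kappa+1/2},\qquad P(T_0=1\mid T_{u,i_u}=0)=\frac{1-\kappa}{3/2-\kappa}.$$
All three numbers lie in $[\kappa,2/3]$. All other mechanisms use probabilities $\kappa$ or $1/2$. So Assumption 3.1 holds.

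Under $do(T_0=1)$, the hidden treatment keeps its marginal law, and the regret is at least $\Delta\Gamma/4$. Under any other admissible intervention, $T_0=1$ has probability at most $2/3$, and the regret is at least $1/6$. By Lemma B.1, the learner fails at level $\Delta/32$ with probability at least $1/7$.

4) Suppose instead that the learner is told the graph. We use the star $T_0\to T_{u,i}$. Divide the bins into $G$ equal slots in total, and give the slots independent fair marks $\psi_\sigma\in\{0,1\}$. In a slot of bin $u$ with mark $\psi$, use these mechanisms:

- $T_0=1$ with probability $\kappa$ if $\psi=1$, and with probability $1-\kappa$ if $\psi=0$;
- given $T_0=1$, the treatment $T_{u,i_u}$ equals one with probability $\kappa+\psi/2$, and each other $T_{u,i}$ equals one with probability $3\kappa/2$.

All remaining mechanisms are fair coins, and $\mu$ is as before. Assumptions 3.1 and 3.2 hold.

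If every observation used a fresh independent mark, the sample would have exactly the law of step 1 with $\alpha=3\kappa/2$. Generate such an ideal sample. Give each visited slot the mark of its first observation, and give the other slots independent fair marks. This couples the ideal sample with a sample from the model just defined. The two agree unless two observations share a slot, which has probability at most $n^2/G$.

Run the learner on the ideal sample. Each slot has probability at most $32/G$ given $X\in\hat S$. At most $n$ slots are visited, and the marks of the others are independent of $(\hat S,\zeta)$. Let $G\to\infty$, with $c_\sigma$ and $c_{\rm out}$ defined as in Appendix B.2. Chebyshev's inequality gives
$$\sum_\sigma\psi_\sigma c_\sigma=\tfrac12\sum_\sigma c_\sigma+o_P(1),\qquad P(T_0=1\mid X\in\hat S)=\tfrac12+o_P(1).$$
Under $do(T_0=1)$, the regret is at least
$$\tfrac12c_{\rm out}+\tfrac\Delta2\sum_\sigma\psi_\sigma c_\sigma\ge\Delta\Gamma/4-o_P(1).$$
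No other admissible intervention increases the probability of $T_0=1$, so its regret is at least $1/4-o_P(1)$.

By Lemma B.1, for large $G$ the learner fails at level $\Delta/64$ with probability greater than $1/16$, averaged over the hidden parameters. It therefore does so in one of the models. □
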